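# Bounding the Regret of n Players for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

A game simulator reports a payoff for every player, but bandit methods for bounding regret use one payoff per call. We ask what the other payoffs are worth. At an exact Nash equilibrium they can be worthless: with $n$ players and $K$ strategies each, a regret interval of width $W$ can require $\Omega(nK/W^2)$ calls. However, every game has a profile of regret at most $W$ for which $O(K\log n/W^2)$ calls suffice, and $O(K/W^2)$ calls when $K$ is large. We determine the tradeoff between the regret of an equilibrium and the cost of checking it. For an arbitrary profile, we find the worst-case cost up to universal constants in two regimes, small $W$ and many strategies. The two answers differ by a logarithm, which is necessary in the first regime and removable in the second.

## Introduction

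Empirical game-theoretic analysis computes approximate Nash equilibria (NE) of games that are available only through an expensive simulator. Jecmen et al. (2020) asked how to attach a confidence interval to the regret of such a solution. Their algorithm, SAUCB, treats each deviation as a bandit arm and obtains one sample of one arm from each call. They handle asymmetric games by running it separately for each player.

The remaining $n-1$ payoffs of each call go unused, and it is not obvious how to use them. Regret concerns unilateral deviations. If many players test deviations together, each faces the wrong opponents. We therefore ask: *how many deviations can one call test, and does every game have an equilibrium at which a call tests about $n$ of them?*

Our *first contribution* is the cost of bounding the regret of a given profile. We prove a lower bound for each instance and give an algorithm that nearly matches it (Theorems 1 and 3). The main gap is a logarithm that resembles the loss from a union bound. For small $W$ we show that this logarithm is necessary (Theorem 2). With many strategies we remove it (Theorem 4). To do so, all players run elimination tournaments at once, designed so that the survivors remain a representative set of opponents.

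Our *second contribution* is that every game has an approximate NE that is cheap to check (Theorem 5). The checker is valid in all games and need not trust whoever supplied the profile. The table gives the number of calls, multiplied by $W^2$, at confidence $1-\delta$.

| Profile | Asymmetric game | Symmetric game |
|---|---|---|
| Exact NE, worst game | $\Theta(nK\log\frac1\delta)$ | $\Theta(K\log\frac1\delta)$ |
| Best profile of regret $\le W$, worst game | $O(K\log\frac n\delta)$ | $O((1+\frac Kn)\log\frac{\min(n,K)}\delta)$ |
| The same, for $K\ge K_0(n,W)$ | $\Theta(K\log\frac1\delta)$ | $\Theta(\frac Kn\log\frac1\delta)$ |

## Problem Description

We use role-symmetric games, which cover symmetric games (one role) and asymmetric games ($n$ roles). Role $r$ has $n_r$ players, who share a set of at least two strategies. An *arm* is a pair of a role and one of its strategies. The set $\mathcal A$ of arms has size $M$.

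A pure profile determines a histogram $x$ that counts the players on each arm. A player on arm $a$ has expected payoff $u_a(x)\in[-1,1]$. A simulator call takes a pure profile and returns payoffs $Y_1,\dots,Y_n$ with these means and with variances at most 1. Noise is independent across calls and may be arbitrarily correlated within a call.

A profile $p$ assigns a mixed strategy to each role. Let $P_a$ be the law of the histogram when one player is placed on $a$ and the others follow $p$. For an arm $a$ of role $r$, define

$$\mu_a=E_{P_a}[u_a],\qquad \bar\mu_r=\sum_{a'\text{ in role }r}p_{a'}\mu_{a'},\qquad \nu_a=\mu_a-\bar\mu_r .$$

The regret of $p$ is $R=\max_a\nu_a\ge0$.

**Problem Statement:** Fix $0<W\le1$ and $0<\delta\le1/20$. An algorithm is *correct* if, in every game, it returns an interval of width at most $W$ that contains $R$ with probability at least $1-\delta$. It knows $p$ and may query any pure profiles adaptively. Let $Q(p)$ be the least $T$ such that some correct algorithm, in every game, stops within $T$ calls with probability at least $1/2$. Our upper bounds on calls will hold with probability $1-\delta$.

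**Further Notation:** Write $L=\ln(1/\delta)$, and write $f(S)=\sum_{a\in S}f_a$ for any quantity $f$ indexed by arms. Define

$$q_a=\min(1,n_rp_a),\qquad \Delta_a=\max(W,R-\nu_a),\qquad h_a=\frac{\ln\ln(16\Delta_a/W)}{\Delta_a^2}.$$

Up to a constant, $q_a$ is the chance that someone plays $a$ under $p$. Note that $\Delta_a^{-2}\le h_a\le 2/(W\Delta_a)$. Using the decreasing function $\phi(z)=\frac{\ln((1+z)/\delta)}{1+z}$, define

$$\kappa(A)=\max_{S\subseteq A}\frac{|S|}{1+q(S)},\qquad \kappa^+=\max_{S\subseteq\mathcal A}|S|\,\phi(q(S)),\qquad \Gamma=\max_{S\subseteq\mathcal A}h(S)\,\phi(q(S)).$$

Then $\Gamma\le2\kappa^+/W^2$. Since $q(\mathcal A)\le n$, we also have $\kappa(\mathcal A)L\le\kappa^+\le\kappa(\mathcal A)\ln\frac{1+n}\delta$. An arm is *light* if $p_a\le1/2$. Constants in order notation are universal.

## Related Work

**Empirical Games:** The bound stated for SAUCB is $O(KW^{-2}\log\frac K{W\delta})$ calls per role. Other statistical guarantees are obtained from estimates of the payoff table (see Wellman, Tuyls, and Greenwald 2025). Equilibrium certificates have been built from game trees (Zhang and Sandholm 2020) and from a solver's internal state (Li and Huang 2026). Christ, Reichman, and Shafer (2025) verify smooth equilibria, in which deviations are restricted, with a number of queries sublinear in $K$.

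Query bounds logarithmic in $n$ are known for correlated equilibria of binary-action games (Goldberg and Roth 2016). They are also known for NE of games in which players have little influence on each other (Goldberg, Marmolejo-Cossío, and Wu 2016). The idea of keeping probabilities away from zero, so that one query serves all players, comes from this line of work. A uniform floor of $W/K$ on the probabilities would give us a bound of order $K/W^3$, up to logarithms. We reach $K/W^2$ with the inverse-gap weights of Abe and Long (1999) and Foster and Rakhlin (2020).

**Stochastic Bandits:** The closest work is on causal bandits, where a learner balances observation against intervention and sees one shared reward. Our $\kappa$ is a form of the threshold $m(q)$ of Lattimore, Lattimore, and Reid (2016). Xiong and Chen (2023) give a gap-dependent threshold and interleave the two kinds of samples, as we do. Both upper bounds contain a logarithm of the number of actions. Theorems 2 and 4 address the corresponding logarithm for games.

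We also use median elimination (Even-Dar, Mannor, and Mansour 2006) and upper confidence bounds without a union bound over arms (Jamieson et al. 2014). Lemma 2 draws on Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005) and on randomized telescoping (Rhee and Glynn 2015).

## Approaches for Bounding Regret

**Lower Bounds:** A call is informative only if it resembles play under $p$. For $S\subseteq\mathcal A$, let $\mathcal T_S$ be the set of histograms in which at most $2(1+q(S))$ arms of $S$ are used. Among the first $T$ calls, let $N_a(S)$ count those that use $a$ and lie in $\mathcal T_S$. Under $P_a$, the expected number of arms of $S$ in use is at most $1+q(S)$. Markov's inequality and counting give

$$P_a(\mathcal T_S)\ge\tfrac12,\qquad \sum_{a\in S}N_a(S)\le2(1+q(S))\,T. \tag{1}$$

In a *Gaussian game*, each call draws an independent $N(0,1)$ variable for each arm and adds it to the payoff of every player on that arm. For asymmetric games this is ordinary independent noise.

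**Theorem 1.** *Let $W\le1/50$, and take any Gaussian game with $|u|\le1/50$. If a correct algorithm stops within $T$ calls on this game with probability at least $1/2$, then for every set $S$ of light arms,*

$$T\ge\frac L{720}\cdot\frac{\sum_{a\in S}\Delta_a^{-2}}{1+q(S)}.$$

*Proof.* Fix $a\in S$. Form a second game by adding $12\Delta_a\le48/50$ to $u_a$ on $\mathcal T_S$. By (1) and lightness, $\nu_a$ rises by at least $3\Delta_a$, so the regret rises by at least $2W$.

Consider the event that the algorithm stops within $T$ calls with an interval containing the original $R$. Its probability is at least $0.45$ in the first game and at most $\delta$ in the second. The KL divergence between the two laws of the first $T$ calls is $72\Delta_a^2E[N_a(S)]$, with the expectation taken in the first game. By data processing, this is at least $0.45L-\ln2\ge L/5$. Thus $E[N_a(S)]\ge L/(360\Delta_a^2)$. Sum over $S$ and apply (1). □

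The next bound is stronger when $q(S)$ is large. After some sampling, a few arms look good by chance, and an algorithm would like to retest them together. We use random payoffs to make (1) apply to that set, whichever set it turns out to be.

**Theorem 2.** *There is $W_0>0$, depending only on the numbers of players and strategies in the roles, such that $Q(p)=\Omega(\kappa^+/W^2)$ for all $p$, all $\delta$, and all $W\le W_0$.*

*Proof.* Take a set $S$ attaining $\kappa^+$. Replace each arm that is not light by another arm of its role. This loses at most half of $|S|$ and does not increase $q(S)$, so we may assume that $S$ is light.

Theorem 1 applied to the zero game gives $Q(p)=\Omega\big(|S|L/((1+q(S))W^2)\big)$. It remains to prove, for $q(S)\ge900$, that $Q(p)=\Omega\big(|S|\ln q(S)/(q(S)W^2)\big)$.

Put $\bar q=\min(1,2q(S)/|S|)$, $S'=\{a\in S:q_a\le\bar q\}$ and $m=|S'|$. Then $m\bar q\ge q(S)$. Put $\theta=4W$ and $\lambda=\ln(m\bar q/30)$, so that $\lambda\ge\frac12\ln q(S)>2$. It suffices to derive a contradiction from

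$$T:=Q(p)\le\frac{\lambda}{32\theta^2\bar q}.$$

*The prior.* For $a\in S'$, let $V_a$ be the Euclidean space of functions $f$ on histograms using $a$ that satisfy $E_{P_a}f=0$. Under $\mathbb P$, the game is Gaussian and the $u_a$ are independent centered normal vectors in $V_a$ with covariance $\sigma^2I$. Arms outside $S'$ have expected payoff zero. Hence $R=0$. Under $\mathbb P_a$, we add the constant $\theta$ to $u_a$, so $R\ge2W$.

Let $X$ be the number of histograms. Choose $\sigma$, depending only on $M$ and $X$, so that $\mathbb P(\max|u|\le1/2)\ge0.99$. Choose $W_0\le1/50$ so that $\theta^2X/\sigma^2\le1$. Let $\mathcal E$ be the event of stopping within $T$ calls with an interval containing 0. Then

$$\mathbb P(\mathcal E)\ge0.44,\qquad \mathbb P_a(\mathcal E)\le0.06 .$$

*Likelihood ratios.* Given the past, the payoff functions of different arms are independent Gaussians. Hence the likelihood ratio of $\mathbb P_a$ to $\mathbb P$ is a product of factors $\exp(\beta\zeta-\beta^2/2)$, one for each call that uses $a$. Each $\beta$ is known once the call is chosen. Under $\mathbb P$, the innovations $\zeta$ are conditionally standard normal and independent across arms.

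Let $Z_a$ be the linear map that evaluates $f\in V_a$ at the calls using $a$, and let $J_a$ be the sum of the $\beta^2$. Cholesky factorization of the covariance, followed by the ridge regression identity, gives

$$J_a=\theta^2\,\mathbf 1^\top(I+\sigma^2Z_aZ_a^\top)^{-1}\mathbf 1=\theta^2\min_{f\in V_a}\Big(\|\mathbf 1-Z_af\|^2+\frac{\|f\|^2}{\sigma^2}\Big).$$

*Few arms are well measured.* Let $H=\{a\in S':J_a>\lambda\}$. For $a\in H$, substitute $f=1-1_{\mathcal T_H}/P_a(\mathcal T_H)$. By (1), $|f|\le1$ and $J_a\le4\theta^2N_a(H)+1$. Therefore, on every sample path,

$$\lambda|H|\le8\theta^2T(1+\bar q|H|)+|H|\le\frac\lambda{4\bar q}+\frac{3\lambda}4|H|,$$

and so $|H|\le1/\bar q$.

*Second moment.* Let $\Lambda_a$ be the likelihood ratio, frozen just before any call that would take $J_a$ above $\lambda$. Under $\mathbb P$ we have $E\Lambda_a=1$, $E\Lambda_a^2\le e^\lambda$, and $E\Lambda_a\Lambda_{a'}=1$ for $a\ne a'$. Also $\mathbb P_a(\mathcal E)\ge E[\Lambda_a1_{\mathcal E}]-E[\Lambda_a1_{a\in H}]$. Averaging over $a\in S'$ and applying Cauchy–Schwarz gives

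$$0.06\ge0.44-\sqrt{\frac{e^\lambda}m}-\sqrt{\frac{e^\lambda}{m\bar q}}\ge0.44-\frac2{\sqrt{30}}>0.07,$$

a contradiction. □

**Simple Estimators:** There are two ways to sample $\nu_a$ without bias. Call a simulation *on-policy* if its pure profile is drawn from $p$.

A *forced* sample is the payoff of a player placed on $a$, minus that player's payoff in a separate on-policy call. Its variance is at most 4.

A *free* sample is available for every arm with $p_a>0$ from a single on-policy call:

$$\frac1{n_rp_a}\sum_{i\text{ on arm }a}Y_i\;-\;Y_{i(r)},$$

where $i(r)$ is a fixed player of role $r$. By Cauchy–Schwarz, the first term has second moment at most $2E[x_a^2]/(n_rp_a)^2\le4/q_a$. The sample thus has variance at most $12/q_a$.

Given samples of variance at most $s^2$, a *$(\rho,k)$-estimate* is the median of $k$ averages of $\lceil32s^2/\rho^2\rceil$ samples each. It is *accurate* if its error is at most $\rho$. By Chebyshev's inequality, it is inaccurate with probability at most $2^k32^{-k/2}\le e^{-k}$. For $\rho\le4$, a forced estimate uses $O(k/\rho^2)$ calls and a free estimate uses at most $400k/(q_a\rho^2)$.

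The following subroutine is median elimination with these estimates.

**Lemma 1 (Audit).** *Let $B$ be a set of arms with $1\le|B|\le m$, let $\rho\le1$, and let $\ell\ge1$ be an integer. With $O(m\ell/\rho^2)$ calls one can compute $v$ such that*

$$P\big(v>\max_{a\in B}\nu_a\big)\le e^{-m\ell},\qquad P\big(v<\max_{a\in B}\nu_a-3\rho\big)\le2e^{-\ell}.$$

*Proof.* In round $i=1,2,\dots$, while at least two arms remain, take a forced $(\rho(3/4)^i/6,\ \ell+i+1)$-estimate of each. Keep the better half, rounded down, which is at least a third.

The best remaining gain falls by more than twice the accuracy only if the best arm's estimate is inaccurate or every kept arm's estimate is. By Markov's inequality this has probability at most $4e^{-\ell-i-1}$. Summing over rounds, the last arm is within $\rho$ of the best except with probability $e^{-\ell}$. Return a forced $(\rho,m\ell)$-estimate of that arm, minus $\rho$. Round $i$ costs $O(m(\ell+i)(8/9)^i/\rho^2)$ calls. □

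### Audited UCB Algorithm

For *levels* $j=0,\dots,J$, set

$$\rho_j=2^jW/8,\qquad \ell_j=\big\lceil\ln(32(j+1)^2/\delta)\big\rceil,\qquad c_j=\ell_j/\rho_j^2,$$

where $J$ is least with $\rho_J\ge2$. Note that $2c_{j+1}\le c_j\le4c_{j+1}$.

Each arm has an upper bound $U_a$. Whenever the arm receives an estimate at level $j$, we replace $U_a$ by $\min(U_a,\text{estimate}+\rho_j)$. An arm is *settled* once it has received an estimate at level 0. Forced estimates of an arm are bought in the order $j=J,\dots,0$. The one at level $j$ is a $(\rho_j,\ell_j)$-estimate and has *price* $c_j$.

**Algorithm 1** Audited UCB

Initialize $v=0$ and all $U_a=\infty$. For epochs $m=1,2,4,\dots$, with $t=mc_0$:

1. Make $\lceil400t\rceil$ new on-policy calls. For each $a$ and $j$ with $tq_a\ge8c_j$, form a free $(\rho_j,\lfloor tq_a\rho_j^2\rfloor)$-estimate at level $j$.
2. While some arm is unsettled and this epoch's purchases total less than $t$, buy the next forced estimate of the unsettled arm with the largest $U_a$.
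3. Let $B$ be the $\min(m,M)$ arms with the largest $U_a$. Audit $B$ with parameters $m,\rho_0,\ell_0$. Replace $v$ by the result if it is larger.
4. If $U_a\le v+W$ for all $a\notin B$, return $[v,v+W]$.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 returns an interval containing $R$ and uses $O(\Gamma)$ calls.*

*Proof.* Put $\eta=\delta/32$ and fix an arm $a^*$ with $\nu_{a^*}=R$. The algorithm stops at the latest when $m\ge M$.

*Coverage.* Assume the following three events.

- Every estimate of $a^*$ in lines 1 and 2 is accurate. This fails with probability at most $2\sum_je^{-\ell_j}\le4\eta$, because at level $j$ the free estimates have distinct values $k\ge8\ell_j$.
- No audit exceeds $R$. This fails with probability at most $\sum_me^{-m\ell_0}\le2\eta$.
- The first audit containing $a^*$, if there is one, returns at least $R-3\rho_0$. This fails with probability at most $2\eta$.

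Then $v\le R$. At termination, either $a^*$ has been audited or $R\le U_{a^*}\le v+W$. In both cases $R\in[v,v+W]$.

*The level each arm needs.* Let $j(a)$ be the largest $j$ with $2\rho_j<R-\nu_a$, or 0 if there is none. Then $\Delta_a/8\le\rho_{j(a)}\le\Delta_a/2$. Put $w_a=\rho_{j(a)}^{-2}$ and $d_a=c_{j(a)}$. We have $w_a\le64h_a$ and $d_a\le C_1Lh_a$ for a universal $C_1$.

Call $a$ *resolved* once it has received an accurate estimate at a level at most $j(a)$. A resolved arm either has $U_a<R$, or is settled with $U_a\le\nu_a+2\rho_0$.

Consider the first epoch with $t\ge\max(16C_1,1024)\Gamma$. Taking $S=\{a^*\}$ shows that $c_0=O(\Gamma)$, so $O(\Gamma)$ calls are made through this epoch. We show that the algorithm stops by then.

*Two deterministic bounds.* Put $y_a=tq_a/w_a$ and $\mathcal U=\{a:tq_a<8d_a\}$. Arms outside $\mathcal U$ receive a free estimate at level $j(a)$. We claim that

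$$d(\mathcal U)\le t/8,\qquad \sum_{a\notin\mathcal U}d_ae^{-y_a/2}\le\eta t. \tag{2}$$

The first bound follows from $d(\mathcal U)\le C_1\Gamma(1+q(\mathcal U))\le t/16+d(\mathcal U)/2$.

For the second, fix $y\ge1$, and put $S=\{a:y_a\le y\}$ and $z=w(S)/t$. Since $q(S)\le yz$, we get $z\phi(yz)\le64\Gamma/t\le1/16$. If $z\ge1$, then $z\phi(yz)\ge(\ln z)/(2y)$. So in all cases $z\le e^{y/8}$. An arm outside $\mathcal U$ has $y_a\ge8\ell_0$ and $d_a\le w_ay_a/8\le w_ae^{y_a/8}$. Grouping these arms by $\lfloor y_a\rfloor$ bounds the sum by

$$t\sum_{i\ge8\ell_0}e^{(i+1)/8-3i/8}\le6te^{-2\ell_0}\le\eta t .$$

*The price of resolving every arm.* Draw all purchasable estimates in advance. Let $X_a$ be the total price of those of $a$, through the first accurate one at a level at most $j(a)$, or through level 0 if there is none. Then $X_a\le2d_a+X_a'$, where $X'_a$ is the price paid below level $j(a)$, and

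$$EX_a'\le d_a\sum_{i\ge1}(4\eta)^i\le5\eta d_a .$$

Let $\mathcal F$ consist of the arms outside $\mathcal U$ whose free estimate at level $j(a)$ in this epoch is inaccurate. Membership has probability at most $e^{1-y_a}\le e^{-y_a/2}/y_a$ and is independent of $X_a$. By (2),

$$E\Big[\sum_{a\in\mathcal U}X_a'+\sum_{a\in\mathcal F}X_a\Big]\le4\eta t .$$

Hence $\sum_{a\in\mathcal U\cup\mathcal F}X_a<t/2$, except with probability $16\eta$.

Let $\mathcal F_0=\{a\in\mathcal F:tq_a\ge8c_0\}$. The condition $tq_a\ge8c_0$ implies $y_a\ge4^{j(a)}\ge c_0/d_a$. So (2) gives $c_0E|\mathcal F_0|\le\eta t$, and $|\mathcal F_0|<m/2$ except with probability $2\eta$. Assume both of these events.

*Stopping.* After line 1, all unresolved arms lie in $\mathcal U\cup\mathcal F$. An unsettled arm with $U_a\ge R$ is unresolved, so purchases for such arms total less than $t/2$. By the greedy rule, every unsettled arm has $U_a<R$ after line 2.

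An arm that is settled but unresolved either has $X_a\ge c_0$ or belongs to $\mathcal F_0$. There are fewer than $m$ such arms. So if $m<M$, some $a\in B$ has $U_a<R$ or $U_a\le\nu_a+2\rho_0$. Every arm outside $B$ therefore has an upper bound of at most $R+2\rho_0$.

Moreover, either $a^*\in B$, or $U_a\ge U_{a^*}\ge R$ and hence $\nu_a\ge R-2\rho_0$. Except with probability $2\eta$, the audit gives $v\ge R-5\rho_0$, and line 4 stops. The total failure probability is at most $28\eta<\delta$. □

When all arms are light, this matches Theorem 1 on each instance up to a factor $O\big((1+\frac{\ln n}L)\ln\ln\frac1W\big)$. Together with Theorem 2 it gives, for every profile,

$$Q(p)=\Theta(\kappa^+/W^2)\qquad\text{when }W\le W_0 .$$

### A Variant for Many Strategies

**Theorem 4.** *There is a number $C(n,W)$, independent of the strategy sets and of $p$, with the following property. For every nonempty $A\subseteq\mathcal A$, an interval of width $W$ that contains $R_A=\max_{a\in A}\nu_a$ with probability at least $1-\delta$ can be found with*

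$$O\Big(\Big(\frac{\kappa(A)}{W^2}+C(n,W)\Big)L\Big)\text{ calls.}$$

For $W\le1/50$, Theorem 1 and the reduction to light arms then give $Q(p)=\Theta(\kappa(\mathcal A)L/W^2)$ whenever $\kappa(\mathcal A)\ge C(n,W)$. For example, take uniform play in an asymmetric game. Then $W^2Q(p)$ is of order $K\log(n/\delta)$ as $W\to0$, but of order $K\log(1/\delta)$ as $K\to\infty$.

We would like every player to discard half of its candidate strategies in each round. Ordinary elimination favors slightly better strategies, which distorts the opponents that the other players face. We need matches that are exactly fair between any two unremarkable strategies, but are nearly always won by an outstanding one.

**Lemma 2.** *Let $0<\eta\le1/100$, and consider a coin of unknown bias $\vartheta$. One can draw $N$ before tossing, with $EN=O(\eta^{-3})$, and compute a score $G$ from $N$ tosses, such that:*

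- *$EG=0$ if $\vartheta\le\eta$, and $EG\ge1-7\eta$ if $\vartheta\ge1-\eta$;*
- *$G\in[0,1]$ if $N=1$, and $G\in[-1,0]$ otherwise.*

*Proof.* Put $N_0=1$. For $j\ge1$, put $N_j=\lceil\eta^{-3}\rceil(j+1)^5$ and $\beta_j=\eta(1+1/j)$. Let $f_j$ be the frequency of heads in the first $N_j$ tosses. Starting from $F_0=f_0$, define

$$F_j=E[F_{j-1}\mid f_j]\,1_{f_j>\beta_j},\qquad G_j=E[F_{j-1}\mid f_j]\,1_{f_j\le\beta_j}.$$

Given $f_j$, the earlier tosses are a sample without replacement, so these functions do not depend on $\vartheta$. We have $G_1\le\omega_1:=2\eta$. For $j\ge2$, Hoeffding's inequality for sampling without replacement gives

$$G_j\le e^{-2N_{j-1}(\beta_{j-1}-\beta_j)^2}\le\omega_j:=e^{-2j/\eta}.$$

Let $\omega=\sum_{j\ge1}\omega_j\le3\eta$. With probability $1-\omega$, take $N=1$ and $G=F_0$. With probability $\omega_j$, take $N=N_j$ and $G=-(1-\omega)G_j/\omega_j$. Then $EN=O(\eta^{-3})$.

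Telescoping gives $EG=(1-\omega)\lim_jEF_j$. If $\vartheta\le\eta$, then $EF_j\le e^{-2N_j\eta^2/j^2}\to0$. If $\vartheta\ge1-\eta$, then $EG\ge(1-\omega)(1-\eta)-\omega\ge1-7\eta$. □

*Proof of Theorem 4.* Write $\kappa=\kappa(A)$ and $\rho=W/20$. We estimate $R_A$ within $W/2$, with probability at least $3/4$, using $O(\kappa/W^2+C(n,W))$ calls in expectation. Aborting at 20 times this bound and taking the median of $O(L)$ runs then proves the theorem. All audits use accuracy $\rho$ and $\ell=6$.

*Pilot.* We fix $\gamma\le\rho/(2n)$ below, as a function of $n$ and $W$. For each role, draw $\lceil\gamma^{-1}\ln(100n)\rceil$ arms from $p$. Audit those that lie in $A$, together with one fixed arm of $A$, to obtain $v$. Also estimate all the $\bar\mu_r$ within $\rho$, with total failure probability $0.01$. The cost is bounded in terms of $n$ and $W$.

Call $a$ *ordinary* if $a\notin A$ or $\nu_a\le v+3\rho$. In each role, order the arms of $A$ by decreasing gain, and take the shortest initial segment of mass at least $\gamma$, if one exists. The draws miss it with probability at most $1/(100n)$. So with probability at least $0.97$, the estimates are accurate, $v\le R_A$, and the arms that are not ordinary have mass at most $\gamma$ in each role. Condition on such an outcome.

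If $R_A\le v+10\rho$, then $v$ is already a good answer. Otherwise fix $a^*\in A$ with $\nu_{a^*}=R_A$. We construct a short list that is likely to contain it.

*Coins.* Let $p'$ be $p$ conditioned on ordinary arms in each role. Playing against $p'$ changes each $\mu_a$ by at most $2n\gamma\le\rho$.

In round $d$, put $\eta_d=1/(100d^2)$. A toss for $a$ averages $\lceil2/(\eta_d\rho^2)\rceil$ payoffs of $a$ and subtracts the estimate of $\bar\mu_r$. It is heads if $a\in A$ and the result exceeds $v+6\rho$. Suppose the payoffs are independent and the opponents follow $p'$. By Chebyshev's inequality, the bias is then at most $\eta_d$ for ordinary arms and at least $1-\eta_d$ for $a^*$. A score from Lemma 2 needs a random number $N_d'$ of payoffs, with $EN_d'=O(d^8/W^2)$.

There are $D=\lceil\log_2n\rceil$ rounds. Choose a prime $k\ge n$ such that $nE[N_d'1_{N_d'>k}]\le1$ for all $d\le D$. This choice depends only on $n$ and $W$.

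*Heats.* A heat takes $2k$ entries for each player, each entry being an arm of that player. They occupy slots indexed by $\{0,1\}\times\mathbb Z_k$. Draw one value of $N$, and hence of $N_d'$, for the whole heat.

- If $N_d'\le k$, make a call for each $e\in\{0,1\}$, $z\in\mathbb Z_k$ and $s\in\{1,\dots,N_d'\}$. In it, player $i$ uses slot $(e,z+si)$. Every slot receives $N_d'$ payoffs. Since $k\ge n$ is prime, no two slots meet twice.
- Otherwise, test each slot separately $N_d'$ times against fresh draws from $p$.

The expected cost is at most $2k(EN_d'+1)$.

For each player, match slot $(0,z)$ with slot $(1,z)$. If their scores are $G$ and $G'$, advance the first with probability $(1+G-G')/2$, and otherwise advance the second. This is a valid probability because the two scores have the same sign.

*Brackets.* The winners of one heat are dependent, so we keep them apart afterward. A bracket of depth 0 draws one input for each player from $p$ and outputs it. A bracket of depth $d$ runs $2kn$ independent brackets of depth $d-1$, indexed by pairs $(g,\tau)$, where $g\in\mathbb Z_n$ and $\tau$ is a slot. For each $g$ and each output position $o$, it runs a round-$d$ heat. Slot $\tau$ of player $i$ in that heat holds the $o$-th output for player $i$ of sub-bracket $(g+i,\tau)$. The winners are the outputs.

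Each sub-bracket output is used once, and all entries of a heat come from different sub-brackets. A bracket of depth $D$ has $I=(2kn)^D$ inputs per player and $nI/2^D\le I$ outputs in total. Its expected cost is

$$\sum_{d\le D}I\,2^{1-d}\,O(d^8/W^2)=O(I/W^2).$$

Run $\lceil10\kappa/I\rceil$ independent brackets of depth $D$. Form a list from their outputs in $A$ and all arms of $A$ with $q_a<1/(2\kappa)$. By the definition of $\kappa$, there are at most $2\kappa$ of the latter. Audit the list if it is nonempty, and return the larger of the result and $v$. The expected cost after the pilot is $O((\kappa+I)/W^2)$.

*The best arm reaches the list.* We may assume $q_{a^*}\ge1/(2\kappa)$. Then $a^*$ is an input except with probability $e^{-5}$. Condition on its first occurrence in a fixed ordering of the inputs, and consider that bracket.

The other draws, both inputs and fresh opponents, remain independent. Each has a law within total variation $\gamma$ of $p'$. This includes the inputs conditioned to differ from $a^*$, since $a^*$ is not ordinary. The number of draws is independent of their values, and its expectation is bounded in terms of $n$ and $W$ alone. Choose $\gamma$ so small that all of them can be coupled to independent draws from $p'$, except with probability $0.01$.

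In the coupled process, every output of a sub-bracket without the distinguished input has law $p'$. We prove this by induction on depth. The entries of a heat are independent with law $p'$. Given the two arms in a match, each slot thus receives independent payoffs against $p'$, whatever the value of $N$. Both arms are ordinary, so both scores have conditional mean zero. The match is fair, and its winner has law $p'$.

In a heat entered by the distinguished copy of $a^*$, all other entries come from independent sub-brackets of this kind. By Lemma 2, that copy loses in round $d$ with probability at most $7\eta_d/2$. These probabilities sum to less than $0.06$.

The final audit fails with probability less than $0.01$. The total failure probability is at most $0.03+e^{-5}+0.01+0.06+0.01<1/4$. □

## Equilibria That Are Cheap to Check

We now let the solver choose the profile. Suppose that the roles have equal sizes and $K$ strategies each. Thus $M=K$ for symmetric games and $M=nK$ for asymmetric games.

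**Theorem 5.** *Let $0<\varepsilon\le W\le1/50$ and $b=\min(M,n\varepsilon/W)$.*

*(a) Every game has a profile of regret at most $\varepsilon$ on which Algorithm 1 uses, with probability at least $1-\delta$,*

$$O\Big(\frac M{(1+b)W^2}\ln\frac{1+b}\delta\Big)\text{ calls.}$$

*(b) On the same profile, another correct algorithm uses $O\big(\big(\frac M{(1+b)W^2}+C'(n,W)\big)L\big)$ calls with probability at least $1-\delta$, where $C'$ depends only on $n$ and $W$.*

*(c) There is a game in which, on every profile of regret at most $\varepsilon$, every correct algorithm uses $\Omega\big(\frac{ML}{(1+b)W^2}\big)$ calls with probability at least $1/2$.*

*Proof.* (a) Given a profile $p$, let $\beta_r$ be the unique number above all the $\mu_a$ of role $r$ for which the weights

$$\Phi_a(p)=\frac\varepsilon{K(\beta_r-\mu_a)}$$

sum to 1 over that role. The map $\Phi$ is continuous, so it has a fixed point $p$ by Brouwer's theorem. Let $\mu_r^*$ be the largest $\mu_a$ in role $r$. The regret of that role is

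$$\sum_ap_a(\mu_r^*-\mu_a)\le\sum_ap_a(\beta_r-\mu_a)=\varepsilon .$$

The best arm of the role has probability at least $1/K$, so $\beta_r\le\mu_r^*+\varepsilon$. Hence $\beta_r-\mu_a\le\varepsilon+R-\nu_a\le2\Delta_a$. Put $z_a=W/\Delta_a\le1$. Since $n_r=nK/M$, we obtain

$$q_a\ge\frac b{2M}z_a,\qquad h_a\le\frac{2z_a}{W^2}. \tag{3}$$

For any set $S$ we have $z(S)\le M$, and therefore

$$h(S)\phi(q(S))\le\frac{2z(S)}{W^2}\,\phi\Big(\frac{b\,z(S)}{2M}\Big)\le\frac{4M}{(1+b)W^2}\ln\frac{1+b}\delta .$$

Theorem 3 gives (a).

(b) If $b<1$, part (a) suffices. Otherwise define

$$A_0=\{a:2Mq_a/b\ge1\},\qquad A_j=\{a:2^{-j}\le2Mq_a/b<2^{1-j}\}\quad\text{for }1\le j\le\log_2(8/W).$$

Apply Theorem 4 to each nonempty $A_j$, with width $2^{j-3}W$ and failure probability $\delta/(4(j+1)^2)$. Since $\kappa(A_j)\le2^{j+1}M/b$, the costs sum to the stated bound.

Combine the intervals by taking the largest lower endpoint and the largest upper endpoint. Return the result if the classes cover $\mathcal A$ and its width is at most $W$. Otherwise run Algorithm 1 with $\delta/2$. This procedure is correct in every game.

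For the profile in (a), the classes cover $\mathcal A$ by (3) and $\Delta_a\le4$. Also by (3), arms in $A_j$ with $j\ge1$ have $R-\nu_a>2^{j-1}W$. When all the intervals are valid, those with $j\ge1$ lie below $R$. The combined interval is then contained in the one for $A_0$, and Algorithm 1 is not needed.

(c) Take the Gaussian game in which the first strategy of each role pays $W$ and the others pay 0. A profile of regret at most $\varepsilon$ puts probability at least $1-\varepsilon/W$ on each first strategy, and all $\Delta_a\le2W$. Let $S$ contain every arm except one most likely arm of each role. Then $S$ is light, $|S|\ge M/2$, and $q(S)\le b$. Apply Theorem 1. □

The tradeoff is tight up to a universal constant if $\delta\le1/n$, or if $K$ is large in terms of $n$ and $W$. In all cases it is tight up to a factor $O(\log(2+n))$.

## Conclusion

Every game has an equilibrium of regret $\varepsilon\le W$ at which one simulator call does the work of about $1+\min(M,n\varepsilon/W)$ single-deviation samples, and no better guarantee is possible. Accepting regret as large as the width of the interval therefore saves a factor of nearly $n$ in asymmetric games. In symmetric games with $n\ge K$, it makes the cost logarithmic in the number of strategies.

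Our results have two limitations. Theorem 5 shows that these equilibria exist, but does not make them easier to find. Also, the $W_0$ of Theorem 2 is very small and the $C(n,W)$ of Theorem 4 is very large. Between those two regimes, we determine $Q(p)$ only up to a factor $O(1+\ln n/L)$.
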